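# Bayes-optimal DeepONets for inverting the noisy Neumann-to-Dirichlet operator in Electrical Impedance Tomography: Sample complexity and network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electrical Impedance Tomography (EIT) recovers a conductivity from a noisy copy of its Neumann-to-Dirichlet (N-t-D) operator. We determine how many training pairs, and how large a Deep Operator Network (DeepONet), are needed to learn this inversion. The conductivity is drawn from an arbitrary unknown prior on uniformly elliptic measurable conductivities in dimension $d\ge2$, and the noise has level $\delta$. The goal is to come within $\varepsilon^2$ of the least mean square error that any method can attain. We prove that $\varepsilon^{-2}\exp(C\log^{2d-1}\frac1\delta)$ training pairs and a branch network of size $\exp(C\log^{2d-1}\frac1\delta+C\log^{\frac{2d-2}{2d-1}}\frac1\varepsilon)$ suffice. The constants do not depend on the electrodes, and neither stability nor uniqueness is used. For continuum data and fine electrode arrays both bounds are optimal, up to the value of $C$ when $d=2$ and up to iterated logarithms in the exponents when $d\ge3$. For smooth conductivities, the number of training pairs needed jumps from zero to its full order between two logarithmic levels of accuracy.

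## 1 Introduction

EIT images the inside of a body from currents and voltages on its surface. It is inexpensive and safe, but its inverse problem is severely ill-posed. Reconstruction is therefore increasingly entrusted to neural networks, which extract prior information from training images.

Abhishek and Strauss [1] proved that a DeepONet fed with electrode data can approximate the map from N-t-D operators to conductivities. Their theorem concerns exact data and a known finite-dimensional class, and its size bound is exponential in the number of electrodes. Their experiments use a network trained on finitely many random phantoms and tested on noisy data, and they leave the sample complexity open. We treat learning from examples with noisy data, for every prior. Our contributions are the following.

1. We show that DeepONets learn the Bayes-optimal reconstruction without a curse of dimensionality. At a fixed noise level, accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ training pairs and a branch network of size $\varepsilon^{-o(1)}$, uniformly in the prior and the electrodes. One explicit training rule attains both bounds. Ordinary least squares training needs $\varepsilon^{-2-o(1)}$ pairs.
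2. We prove lower bounds with the same exponents. In particular, for the worst prior both costs are quasi-polynomial, and not polynomial, in the signal-to-noise ratio.
3. For smooth conductivities we find a threshold. Accuracy $\log^{-\alpha}(1/\delta)$ needs no training data, whereas a fixed higher power of the logarithm already needs the full quasi-polynomial amount.

We first describe the measurements and review earlier work. Section 2 formulates the learning problem, and Section 3 states the theorems and constructs the network. Section 4 treats training and Section 5 the lower bounds. Auxiliary results are in the Appendix.

### 1.1 Mathematical preliminaries and background of the EIT problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, simply connected, smooth domain, and let $\Omega'\subset\Omega$ be compact with nonempty interior. Write $B_r$ for the ball of radius $r$ about the origin, and choose the origin and unit of length so that $B_{20}\subset\Omega'$. Fix $0<a<1<b$, $R>0$ and an integer $s\ge2$, and set
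$$\Gamma=\{\gamma\in L^\infty(\Omega):a\le\gamma\le b,\ \gamma=1\text{ outside }\Omega'\},\qquad \Gamma^s=\{\gamma\in\Gamma:\|\gamma-1\|_{C^s}\le R\}.$$

A current $g\in\mathcal C$ produces the potential $u_\gamma^g\in\mathcal V$ satisfying $\mathfrak a_\gamma(u_\gamma^g,v)=[g,v]$ for all $v\in\mathcal V$. We consider two models.

In the *continuum model*, $\mathcal C=L^2_\diamond(\partial\Omega)$ consists of the mean-free functions, $\mathcal V=H^1(\Omega)/\mathbb R$, $\mathfrak a_\gamma(u,v)=\int_\Omega\gamma\nabla u\cdot\nabla v$, and $[g,v]=\int_{\partial\Omega}gv$.

In the *complete electrode model* (CEM) [22] there are disjoint electrodes $E_1,\dots,E_M$ with contact impedance $z>0$. The space $\mathcal C\subset L^2_\diamond(\partial\Omega)$ consists of the functions $g=\sum_l I_l|E_l|^{-1}\mathbf 1_{E_l}$ with $\sum_lI_l=0$. Here $\mathcal V=(H^1(\Omega)\times\mathbb R^M)/\mathbb R$, $[g,(v,V)]=\sum_lI_lV_l$, and
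$$\mathfrak a_\gamma((u,U),(v,V))=\int_\Omega\gamma\nabla u\cdot\nabla v+\frac1z\sum_l\int_{E_l}(u-U_l)(v-V_l).$$

In either model, define $\Lambda_\gamma$ by $\langle\Lambda_\gamma g,g'\rangle=[g',u^g_\gamma]$. The shifted operator $\tilde\Lambda_\gamma=\Lambda_\gamma-\Lambda_1$ belongs to the space $\mathbb H$ of Hilbert–Schmidt operators on $\mathcal C$.

Only the lower bounds restrict the electrodes. Fix $c_*>0$. An array has *mesh* $h$ if $\partial\Omega$ is partitioned into sets $\tilde E_l\supset E_l$ of diameter at most $h$, with $|E_l|\ge c_*h^{d-1}$ and $z\ge h$. The continuum model has mesh $0$.

Positive constants $c,C$ depend only on $d,\Omega,\Omega',a,b$, and on $s,R,c_*$ where these occur. We abbreviate
$$m=2d-2,\qquad \ell_t=\log(1/t),\qquad F(\delta,\varepsilon)=\ell_\delta^{\,m+1}+\ell_\varepsilon^{\,m/(m+1)}.$$

### 1.2 Related Research

Universal approximation of the inverse Calderón map is proved in [1, 7], and with noisy inputs by de Hoop, Kovachki, Lassas and Nelsen [8]. Quantitative results cover finite-dimensional Lipschitz-stable problems [18] and the forward map [15]. Under logarithmic stability, Wu, Li and Lin [24] obtain DeepONets of size exponential in a power of $1/\varepsilon$. Exponential costs are unavoidable for general Lipschitz operators [14, 17], while minimax rates for classes of holomorphic operators are given in [13].

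Our target is the posterior mean at positive noise, which is the map that supervised training with squared loss seeks [3]. It exists even where an exact inverse does not. This matters for measurable conductivities, for which a recent preprint gives nonuniqueness in three dimensions [20]. The closest approximation result is due to Herrmann, Schwab and Zech [12]. They approximate posterior expectations by ReLU networks for data of a fixed finite dimension, with rates depending on that dimension. Our bounds are uniform in the data dimension, explicit in the noise level, and matched from below.

Several tools are borrowed. Hermite expansions are standard for Gaussian mixtures [25]. The variance estimate in Section 4.1 is that of importance sampling [4], and the same $\chi^2$ quantity appears in [9]. Exponential compression of boundary data and the pigeonhole argument for instability go back to Mandache [19]. Sarieddine and Jimenez [21] bound the entropy of Dirichlet-to-Neumann data between $c\ell_\delta^{d+1}$ and $C\ell_\delta^{2d-1}$. Our Lemma 7 is an N-t-D and electrode version of their compression estimate. Our lower bounds need a solid ball of data of dimension about $N^{2d-2}$, which we construct in the Appendix.

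## 2 The Learning Problem for EIT

Following Abraham and Nickl [2], we observe
$$Y=\tilde\Lambda_\gamma+\delta W,$$
where $W$ is Gaussian white noise on $\mathbb H$. By Lemma 7 there is an orthonormal basis $(e_j)$ of $\mathbb H$ such that
$$|\langle\tilde\Lambda_\gamma,e_j\rangle|\le Ce^{-c_0j^{1/m}}\qquad(\gamma\in\Gamma).\tag{1}$$
In the CEM this basis is finite, and sums over $j$ stop accordingly.

Put $\theta_j(\gamma)=\langle\tilde\Lambda_\gamma,e_j\rangle/\delta$ and $y_j=\langle Y,e_j\rangle/\delta$. Under the law $\mathbb P_\gamma$ of the data, the $y_j$ are independent $N(\theta_j(\gamma),1)$ variables. Thus $\mathbb P_1$ is the law of pure noise, and
$$L_\gamma(y):=\frac{d\mathbb P_\gamma}{d\mathbb P_1}(y)=\exp\big(\langle\theta(\gamma),y\rangle-\tfrac12|\theta(\gamma)|^2\big).$$

A *prior* is any Borel probability measure $\pi$ on $\Gamma\subset L^2(\Omega)$. Point values $\gamma(x)$ are upper limits of ball averages. The *Bayes map* is $G_\pi(Y)=\mathbb E[\gamma\mid Y]$. For any reconstruction method $G$, define
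$$\operatorname{err}_\pi(G)^2:=\mathbb E\|G(Y)-G_\pi(Y)\|_{L^2}^2=\mathbb E\|G(Y)-\gamma\|_{L^2}^2-\mathbb E\|G_\pi(Y)-\gamma\|_{L^2}^2.\tag{2}$$
If $\operatorname{err}_\pi(G)\le\varepsilon$, then no method, learned or classical, improves on the mean square error of $G$ by more than $\varepsilon^2$.

As in [1, 16], a DeepONet is a composition $\mathcal R\circ\mathcal A\circ\mathcal E$ of three maps.

- *Encoder.* A measurable map $\mathcal E$ from the data to $\mathbb R^J$, chosen independently of the prior.
- *Approximator.* A ReLU network $\mathcal A:\mathbb R^J\to\mathbb R^P$. The map $\mathcal A\circ\mathcal E$ is the branch.
- *Reconstructor.* The map $\mathcal R(\beta)(x)=\Phi(\sum_{k=1}^P\beta_k\tau_k(x))$. The trunk $\tau:\mathbb R^d\to\mathbb R^P$ is a ReLU network, and the link function $\Phi$ clips values to $[a,b]$.

The DeepONet has *size* $S$ if $J$, $P$, and the width and depth of $\mathcal A$ are at most $S$. The hidden layers of the trunk are not counted, since without regularity even a single conductivity can be arbitrarily expensive to represent. We bound them in the remark ending Section 3.

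For $\Gamma_0\subset\Gamma$, let $S(\delta,\varepsilon;\Gamma_0)$ be the least $S$ for which there is an encoder such that every prior on $\Gamma_0$ admits a DeepONet of size $S$ with error at most $\varepsilon$.

Let $n(\delta,\varepsilon;\Gamma_0)$ be the least $n$ for which some rule turns $n$ independent pairs $(Y_l,\gamma_l)$ into a method $\hat G$ with $\mathbb E\operatorname{err}_\pi(\hat G)^2\le\varepsilon^2$, for every prior on $\Gamma_0$. The rule may know the forward model and $\delta$, and it need not output a network.

## 3 Main Approximation and Learning Theorems

**Theorem 1.** *Consider the continuum model or the CEM with any electrodes, and let $0<\delta,\varepsilon\le1/10$. There are $S\le\exp(CF(\delta,\varepsilon))$ and a linear encoder with $J\le C(\ell_\delta+\ell_\varepsilon)^m$ such that the following hold for every prior $\pi$ on $\Gamma$.*

*(a) Some DeepONet $G$ of size $S$ has $\operatorname{err}_\pi(G)\le\varepsilon$.*

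*(b) If $n\ge\varepsilon^{-2}\exp(C\ell_\delta^{2d-1})$, the explicit rule of Section 4.1 returns a DeepONet $\hat G$ of size $S$ with $\mathbb E\operatorname{err}_\pi(\hat G)^2\le\varepsilon^2$.*

*(c) If $n\ge\varepsilon^{-2}\exp(C'F(\delta,\varepsilon))$, the same holds for any measurable choice of $\hat G$ that minimizes $\frac1n\sum_l\|G(Y_l)-\gamma_l\|_{L^2}^2$, up to $1/n$, among DeepONets of size $S$ with this encoder.*

Put $\kappa=0$ if $d=2$, and $\kappa=2d-2$ if $d\ge3$.

**Theorem 2.** *There are $\delta_0,\varepsilon_0>0$ with the following property. Let $\delta\le\delta_0$. Suppose either that $\Gamma_0=\Gamma$ and $\varepsilon\le\varepsilon_0$, or that $\Gamma_0=\Gamma^s$ and $\varepsilon\le\ell_\delta^{-2s}$.*

*(a) If the mesh is at most $\delta$, then*
$$n(\delta,\varepsilon;\Gamma_0)\ge\varepsilon^{-2}\exp\Big(\frac{c\,\ell_\delta^{2d-1}}{(\log\ell_\delta)^\kappa}\Big).$$

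*(b) If the mesh is at most $\min(\delta,\varepsilon)$, then*
$$\log S(\delta,\varepsilon;\Gamma_0)\ge\frac{c\,\ell_\delta^{2d-1}}{(\log\ell_\delta)^\kappa}+\frac{c\,\ell_\varepsilon^{(2d-2)/(2d-1)}}{(\log\ell_\varepsilon)^\kappa}.$$

**Corollary 3.** *In the continuum model there is $\alpha>0$ such that, as $\delta\to0$,*
$$n(\delta,\varepsilon;\Gamma^s)=\begin{cases}0,&\varepsilon\ge\ell_\delta^{-\alpha},\\ \varepsilon^{-2}\exp\big(\ell_\delta^{\,2d-1+o(1)}\big),&\varepsilon\le\ell_\delta^{-2s}.\end{cases}$$

In the rest of this section we prove Theorem 1(a), treating the three parts of the network in turn. Fix $0<\eta<e^{-2}$.

### 3.1 Encoding error

Let $J_0=\lceil C\ell_\delta^m\rceil$. Put $w_j=1$ for $j\le J_0$ and $w_j=c_0j^{1/m}$ for $j>J_0$. If $C$ is large, then all $w_j\ge1$, and (1) gives
$$\sum_{j>J_0}e^{w_j}\theta_j(\gamma)^2\le C\delta^{-2}\sum_{j>J_0}e^{-c_0j^{1/m}}\le\tfrac14.$$
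The first $J_0$ coordinates of $\theta(\gamma)$ lie in a ball of radius $C/\delta$. A $\frac14$-net of that ball splits $\Gamma$ into Borel *cells* $\Gamma_1,\dots,\Gamma_K$, with centers $\theta^i$ supported on these coordinates, such that
$$\log K\le C\ell_\delta^{m+1},\qquad \sum_je^{w_j}(\theta_j(\gamma)-\theta^i_j)^2\le\tfrac12\quad(\gamma\in\Gamma_i).\tag{3}$$
In particular, each set $\theta(\Gamma_i)$ has diameter at most $1$.

**Lemma 4.** *There are $J\le C(\ell_\delta+\ell_\eta)^m$, $P\le\exp(CF(\delta,\eta))$, functions $\varphi_k$ of $(y_1,\dots,y_J)$, and functions $c_k:\Gamma\to[-1,1]$ such that*
$$\Big\|L_\gamma-\sum_{k=1}^Pc_k(\gamma)\varphi_k\Big\|_{L^1(\mathbb P_1)}\le2\eta\qquad(\gamma\in\Gamma).$$

*Proof.* Let $I$ be the set of multi-indices with $\sum_j\alpha_jw_j\le2\ell_\eta$. These involve only the first $J=\max(J_0,\lceil(2\ell_\eta/c_0)^m\rceil)$ coordinates. Let $H_\alpha$ be the orthonormal Hermite polynomials. For $k=(i,\alpha)$ with $\alpha\in I$, define
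$$\varphi_k(y)=e^{\langle\theta^i,y\rangle-|\theta^i|^2/2}H_\alpha(y-\theta^i),\qquad c_k(\gamma)=\mathbf 1_{\Gamma_i}(\gamma)\frac{(\theta(\gamma)-\theta^i)^\alpha}{\sqrt{\alpha!}}.$$

Let $\gamma\in\Gamma_i$ and $u=\theta(\gamma)-\theta^i$. By the Hermite generating function, the sum over all $\alpha$ equals $L_\gamma$. Apply Cauchy–Schwarz under the Gaussian measure centered at $\theta^i$. The squared $L^1(\mathbb P_1)$ norm of the omitted part is then at most
$$\sum_{\alpha\notin I}\frac{u^{2\alpha}}{\alpha!}\le\eta^2\sum_\alpha\prod_j\frac{(e^{w_j}u_j^2)^{\alpha_j}}{\alpha_j!}\le e^{1/2}\eta^2.$$

It remains to bound $P=K|I|$. For $0<t\le1$ we have $|I|\le e^{2t\ell_\eta}\prod_j(1-e^{-tw_j})^{-1}$. Hence
$$\log|I|\le2t\ell_\eta+J_0\log\frac2t-\int_0^\infty\log\big(1-e^{-tc_0x^{1/m}}\big)dx=2t\ell_\eta+J_0\log\frac2t+Ct^{-m}.$$
Take $t=\ell_\eta^{-1/(m+1)}$, and use $\ell_\delta^m\log\ell_\eta\le\ell_\delta^{m+1}+(\log\ell_\eta)^{m+1}\le CF(\delta,\eta)$. ∎

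Our encoder is $\mathcal E(Y)=(y_1,\dots,y_J)$.

### 3.2 Reconstruction error

Extend conductivities by $1$ to $\mathbb R^d$. On the standard simplicial grid of spacing $\varrho$, let $\gamma^\varrho$ be the piecewise linear function whose value at each node is the average of $\gamma$ over the cube of side $\varrho$ centered there. It takes values in $[a,b]$ and tends to $\gamma$ in $L^2$. By dominated convergence, we can choose $\varrho$ with $\int\|\gamma-\gamma^\varrho\|_{L^2}^2d\pi\le\eta$. Define
$$p_k=\int c_k\,d\pi,\qquad\tau_k=\int c_k(\gamma)\gamma^\varrho\,d\pi,\qquad\hat p=\max\Big(\eta,\sum_kp_k\varphi_k\Big),\qquad\beta_k=\frac{\varphi_k}{\hat p}.\tag{4}$$
Each nodal basis function is a ReLU network of bounded size. Thus $\tau$ is a ReLU network, and $|\tau_k|\le b$.

Fix $x\in\Omega$, and set
$$p=\int L_\gamma\,d\pi,\qquad f=\int\gamma^\varrho(x)L_\gamma\,d\pi,\qquad\tilde f=\sum_k\tau_k(x)\varphi_k.$$
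Then $p$ is the density of $Y$, and $f/p=\mathbb E[\gamma^\varrho(x)\mid Y]\in[a,b]$. Lemma 4 gives $\|\hat p-p\|_{L^1(\mathbb P_1)}\le3\eta$ and $\|\tilde f-f\|_{L^1(\mathbb P_1)}\le2b\eta$. Since $\Phi$ is $1$-Lipschitz and fixes $f/p$,
$$p\,\big|\Phi(\tilde f/\hat p)-f/p\big|\le\hat p\,\big|\tilde f/\hat p-f/p\big|+b|p-\hat p|\le|\tilde f-f|+2b|p-\hat p|.$$
The mean absolute error at $x$ is therefore at most $8b\eta$, and the mean square error is at most $8b^2\eta$. No lower bound on $p$ was needed, which is why the estimate holds for every prior. Integrating in $x$ and applying Jensen's inequality to $\gamma-\gamma^\varrho$ gives
$$\operatorname{err}_\pi(\mathcal R\circ\beta\circ\mathcal E)^2\le C\eta.\tag{5}$$

### 3.3 Approximator error

Let $R_0=C/\delta+J+\ell_\eta$. By the Gaussian tail bound, $\mathcal E(Y)$ leaves the cube $[-R_0,R_0]^J$ with probability at most $\eta$. Because of the clipping, this event contributes at most $C\eta$ to the squared error. It therefore suffices to approximate each $\beta_k$ within $\eta/P$ on the cube.

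Put $Z=P+R_0$. Since $|\alpha|\le2\ell_\eta$ on $I$, the Hermite recurrence computes $\beta$ by $Z^C$ affine operations and products, $K$ exponentials, one maximum and one reciprocal. On the cube, the arguments of the exponentials are at most $Z^C$ in modulus, all values are at most $B=\exp(Z^C)$ in modulus, and $\hat p\in[\eta,B]$.

Make the replacements
$$e^t\ \to\ (1+2^{-k}t)^{2^k},\qquad\frac1t\ \to\ \frac1B\prod_{j=0}^{k-1}\Big(1+(1-t/B)^{2^j}\Big)=\frac{1-(1-t/B)^{2^k}}t.$$
Each takes $O(k)$ products by repeated squaring. Their errors are at most $Ct^2e^{|t|}2^{-k}$ and $\eta^{-1}\exp(-2^k\eta/B)$, respectively. With $k=\lceil Z^{C'}\rceil$ and $C'$ large, they change each $\beta_k$ by at most $\eta/(2P)$.

Lemma 8 turns the resulting computation into a ReLU network $\mathcal A$ of width and depth at most $Z^{C''}\le\exp(CF(\delta,\eta))$. Together with (5), the choice $\eta=c\varepsilon^2$ proves Theorem 1(a). ∎

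**Remark.** The trunk has $O(P\varrho^{-d})$ weights. If the prior is supported in a bounded set of $BV$, as for the circular anomalies of [1], then $\|\gamma-\gamma^\varrho\|_{L^2}^2\le C\varrho$. At fixed noise, the whole DeepONet then has at most $\varepsilon^{-2d-o(1)}$ weights.

## 4 Training the Network

Take the size and encoder supplied by Section 3 for accuracy $\varepsilon/4$.

### 4.1 An explicit training rule

Let $\hat G$ be the network of Section 3 for the empirical prior $\pi_n=\frac1n\sum_l\delta_{\gamma_l}$. The functions $\varphi_k$ do not depend on the prior. Training thus consists of computing the sample means $p_k$ and $\tau_k$ in (4), with $\theta(\gamma_l)$ supplied by the forward model.

*Proof of Theorem 1(b).* Put $\bar p=\frac1n\sum_lL_{\gamma_l}$ and $\Delta=\frac1n\sum_l(\gamma_l-G_\pi)L_{\gamma_l}$, so that $G_{\pi_n}-G_\pi=\Delta/\bar p$. Where $\bar p\ge p/2$,
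$$p\|\hat G-G_\pi\|^2\le4\bar p\,\|\hat G-G_{\pi_n}\|^2+8\|\Delta\|^2/p.$$
Elsewhere, the left side is at most $Cp\le4C(\bar p-p)^2/p$.

For fixed $y$, both $\Delta$ and $\bar p-p$ are averages of $n$ independent centered variables. Since $\operatorname{err}_{\pi_n}(\hat G)\le\varepsilon/4$, integration against $\mathbb P_1$ yields
$$\mathbb E\operatorname{err}_\pi(\hat G)^2\le\frac{\varepsilon^2}4+\frac Cn\iint\frac{L_\gamma^2}p\,d\mathbb P_1\,d\pi(\gamma).$$

For each cell of positive mass, Jensen's inequality gives $1/p\le\pi(\Gamma_i)^{-2}\int_{\Gamma_i}L_{\gamma'}^{-1}d\pi(\gamma')$. For $\gamma,\gamma'\in\Gamma_i$,
$$\int\frac{L_\gamma^2}{L_{\gamma'}}\,d\mathbb P_1=e^{|\theta(\gamma)-\theta(\gamma')|^2}\le e.$$
Each cell therefore contributes at most $e$ to the double integral. The risk is at most $\varepsilon^2/4+CK/n$, and (3) finishes the proof. ∎

**Remark.** The last step works for any partition of the support of $\pi$ into sets of $\theta$-diameter at most $1$. For a $k$-dimensional linear class as in [1], the Lipschitz bound in Lemma 7 shows that $(C/\delta)^k\varepsilon^{-2}$ pairs suffice. No stability constant enters.

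### 4.2 Least squares training

Fix an encoder. For a DeepONet of size $S$ and a point $x$, the function $Y\mapsto G(Y)(x)$ belongs to the scalar class
$$\mathcal F_S=\Big\{\Phi\Big(\sum_kt_k\mathcal A_k\circ\mathcal E\Big):t\in\mathbb R^P,\ \mathcal A\text{ as in Section 2}\Big\}.$$
These functions fit into one ReLU architecture with $O(S)$ layers and $O(S^3)$ weights. The pseudo-dimension of an architecture with $L$ layers and $W$ weights is $O(WL\log W)$ [6], so that of $\mathcal F_S$ is at most $CS^5$. By Haussler's bound [11], for every probability measure $\mu$ and $0<t<1$,
$$\text{a $t$-separated subset of $\mathcal F_S$ in $L^1(\mu)$ or $L^2(\mu)$ has at most }(C/t)^{CS^5}\text{ elements.}\tag{6}$$

**Lemma 5.** *Let $\mathcal G$ be a set of DeepONets of size $S$ with a common encoder, and let $n\ge2$. If $\hat G$ minimizes the empirical squared loss over $\mathcal G$ up to $1/n$, then*
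$$\mathbb E\operatorname{err}_\pi(\hat G)^2\le2\inf_{G\in\mathcal G}\operatorname{err}_\pi(G)^2+CS^5\frac{\log n}n.$$

*Proof.* Fix $x$, and put $\xi_f=(f(Y)-\gamma(x))^2-(G_\pi(Y)(x)-\gamma(x))^2$. Let $\mathbb E_n$ denote the sample mean, and set $U(x)=\sup_{f\in\mathcal F_S}(\mathbb E\xi_f-2\mathbb E_n\xi_f)$.

Apply the bounded regression inequality [10, Theorem 11.4] with covariate $(\mathcal E(Y),G_\pi(Y)(x))$. It gives $\Pr(U(x)>t)\le14\,\mathcal N(ct)e^{-cnt}$, where $\mathcal N(\cdot)$ is the largest empirical $L^1$ covering number of the class. Using (6) and integrating over $t\ge1/n$, we obtain $\mathbb EU(x)\le CS^5\log n/n$.

By (2) and the choice of $\hat G$, every $G\in\mathcal G$ satisfies
$$\operatorname{err}_\pi(\hat G)^2\le\int_\Omega U(x)\,dx+2\int_\Omega\mathbb E_n\xi_{G(\cdot)(x)}\,dx+\frac2n.$$
Take expectations. ∎

Theorem 1(c) follows from Lemma 5 and part (a), since $\log\ell_\varepsilon\le CF(\delta,\varepsilon)$. The hidden layers of the trunk play no role in this bound.

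## 5 Lower Bounds

We split a conductivity into two parts. An *address* is a function $q$ supported in $B_2$ with $1+q\in\Gamma$. A *label* is a function $\psi$ with $1+\psi\in\Gamma$, supported in the unit ball $B'$ about $(10,0,\dots,0)$. Under our hard priors the data reveal the address but not the label, so the learner must estimate a separate label distribution at every address.

Put $\lambda_N=N$ if $d=2$, and $\lambda_N=N\log N$ if $d\ge3$. The following is proved in the Appendix.

**Proposition 6.** *Let the mesh be $h\le1$. There is $C_0$ such that for all large $N$ there is a map $Q$ from addresses to $\mathbb R^D$, with $cN^m\le D\le CN^m$ and $|Q|\le N^C$, having the following properties.*

*(i) The image of $\{\|q\|_{C^s}\le e^{-\lambda_N}\}$ contains a closed ball of radius $r=e^{-C_0\lambda_N}$.*

*(ii) There is a linear $\Pi:\mathbb H\to\mathbb R^D$ with $\|\Pi\|\le e^{CN}$ and $|\Pi\tilde\Lambda_{1+q}-Q(q)|\le e^{CN}h^{1/2}$.*

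*(iii) If $0<\eta\le e^{-N}$ and $h\le\eta^{C_0}$, then all addresses $q,q'$ and labels $\psi,\psi'$ satisfy*
$$|Q(q)-Q(q')|\le\eta+\eta^{-C_0}\|\tilde\Lambda_{1+q+\psi}-\tilde\Lambda_{1+q'+\psi'}\|_{\mathbb H}.$$

### 5.1 Number of training pairs

*Proof of Theorem 2(a).* **Addresses.** Let $\eta=re^{-\lambda_N}$, and take the largest $N$ with $\eta^{C_0+1}\ge\delta^{1/2}$. Then $\lambda_N\asymp\ell_\delta$ and $h\le\eta^{C_0}$. By (i) and a volume comparison, there are $K_*\ge(e^{\lambda_N}/2)^D$ addresses $q_v$ whose images under $Q$ are $2\eta$-separated. Thus
$$\log K_*\ge c\,\ell_\delta^{m+1}/(\log\ell_\delta)^\kappa.\tag{7}$$
By (iii), conductivities with different addresses $q_v$ have $\theta$-distance at least $\delta^{-1/2}$, whatever their labels. They lie in different cells, so $K_*\le K$.

**Labels.** Put $s'=0$ if $\Gamma_0=\Gamma$, and $s'=s$ otherwise. Place about $k^d$ disjoint smooth bumps of width $1/k$ and height $ck^{-s'}$ in $B'$. The Varshamov–Gilbert bound [23, Lemma 2.9] gives $\exp(ck^d)$ sums of these bumps that are $\rho$-separated in $L^2$, where $\rho=ck^{-s'}$.

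For $k=\lceil C\ell_\delta^{(2d-1)/d}\rceil$ there are more such labels than cells. Hence each address $q_v$ is shared by two conductivities $\gamma_v^\pm\in\Gamma_0$ with
$$|\theta(\gamma_v^+)-\theta(\gamma_v^-)|\le1,\qquad\|\gamma_v^+-\gamma_v^-\|_{L^2}\ge\rho.$$
By choosing $\delta_0$ and $\varepsilon_0$ small, we make $\delta/\rho$ and $\varepsilon/\rho$ as small as we like.

**Priors.** Let $t^2=\frac18\min(1,K_*/n)$. For $\omega\in\{\pm1\}^{K_*}$, let $\pi_\omega$ give mass $(1\pm t\omega_v)/(2K_*)$ to $\gamma_v^\pm$. Write $G_\omega$ for its Bayes map and $L_v^\pm$ for the likelihoods. Consider the disjoint events
$$A_v=\Big\{e^{-2}\le L_v^+/L_v^-\le e^2,\quad\sum_{u\ne v}(L_u^++L_u^-)\le\delta L_v^-\Big\}.$$
Under $\mathbb P_{\gamma_v^-}$ the first condition holds with probability at least $2/3$. Also $\int\sqrt{L_\gamma L_{\gamma'}}\,d\mathbb P_1=e^{-|\theta(\gamma)-\theta(\gamma')|^2/8}$. By Markov's inequality applied to square roots, the second condition fails with probability at most $2K\delta^{-1/2}e^{-1/(8\delta)}$. Thus $\mathbb P_{\gamma_v^-}(A_v)\ge1/2$.

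Suppose $\omega$ and $\omega'$ differ only at $v$, with $\omega_v=1$. Bayes' formula gives
$$G_\omega-G_{\omega'}=2t\,\frac{L_v^+(\gamma_v^+-G_{\omega'})-L_v^-(\gamma_v^--G_{\omega'})}{\sum_{u,\pm}(1\pm t\omega_u)L_u^\pm}.$$
On $A_v$ we have $G_{\omega'}=\zeta\gamma_v^++(1-\zeta)\gamma_v^-+O(\delta)$ for some $\zeta\in[0,1]$. The numerator is then
$$\big((1-\zeta)L_v^++\zeta L_v^-\big)(\gamma_v^+-\gamma_v^-)+O(\delta L_v^-),$$
and the denominator is at most $CL_v^-$. Hence $\|G_\omega-G_{\omega'}\|_{L^2}\ge ct\rho$ on $A_v$.

**Testing.** We finish with Assouad's argument [23]. The law of $Y$ under $\pi_\omega$ dominates each $\mathbb P_{\gamma_v^-}/(4K_*)$, so
$$\operatorname{err}_{\pi_\omega}(\hat G)^2\ge\frac1{4K_*}\sum_v\int_{A_v}\|\hat G-G_\omega\|^2\,d\mathbb P_{\gamma_v^-}.$$
For every $\hat G$, the $v$-th integrals for $\omega$ and $\omega'$ add up to at least $ct^2\rho^2$. The two laws of the training set have Kullback–Leibler divergence
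$$\frac{nt}{K_*}\log\frac{1+t}{1-t}\le\frac{4nt^2}{K_*}\le\frac12,$$
and so their total variation distance is at most $1/2$. Averaging over $\omega$ gives, for every rule,
$$\max_\omega\mathbb E\operatorname{err}_{\pi_\omega}(\hat G)^2\ge c\rho^2\min(1,K_*/n).\tag{8}$$
Since $\varepsilon/\rho$ is small, accuracy $\varepsilon$ forces $n\ge c\rho^2K_*/\varepsilon^2$. The factor $c\rho^2$ is absorbed by (7). ∎

### 5.2 Size of the network

*Proof of Theorem 2(b).* Suppose that size $S$ suffices. We prove each of the two terms separately.

**The term in $\delta$.** For each $\pi_\omega$ above, with $n=K_*$, choose a DeepONet of size $S$ and error at most $\varepsilon$. Apply Lemma 5 to this finite family and compare with (8):
$$c\rho^2\le2\varepsilon^2+CS^5\log K_*/K_*.$$
Thus $\log S\ge c\log K_*$, which gives the first term.

**The term in $\varepsilon$.** Take the largest $N$ with $C_1N^m\lambda_N\le\ell_\varepsilon$, where $C_1$ is large. If there is no such $N$, or if $\lambda_N<2\ell_\delta$, then $\ell_\varepsilon^{m/(m+1)}\le C\ell_\delta^m\log\ell_\delta$ and the first term dominates. So assume $\lambda_N\ge2\ell_\delta$. The constants $C$ below do not depend on $C_1$.

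Let $Q_0$ be the center of the ball in (i). For $v\in\{0,1\}^D$, use (i) to choose $\gamma_v=1+q_v$ with $Q(q_v)=Q_0+rv/D$. Let $\gamma_*=1+e^{-\lambda_N}\chi$, where $\chi\in C_c^\infty(B')$ is fixed and equals $1$ on a ball $B''$. All these conductivities belong to $\Gamma_0$, and they satisfy $|\theta|\le1$ by Lemma 7.

For each family of weights $w_v\in\{0,2^{-D}\}$, let $\pi_w$ be proportional to $\delta_{\gamma_*}+\sum_vw_v\delta_{\gamma_v}$. On $B''$ its Bayes map equals
$$f_w=1+\frac{e^{-\lambda_N}}{1+\Sigma_w},\qquad\Sigma_w=\sum_vw_v\frac{L_{\gamma_v}}{L_{\gamma_*}}.$$
We show that these $2^{2^D}$ functions are well separated in $L^2(\mu)$, where $\mu=\mathbb P_{\gamma_*}$.

Add an independent centered Gaussian vector to $(D/r)(\Pi Y-Q_0)$ so that the sum $Z$ has covariance $e^{C\lambda_N}$ times the identity. By (ii), its mean under $\gamma_v$ is within $e^{C\lambda_N}\varepsilon^{1/2}$ of $v$. Its mean under $\gamma_*$ has norm at most $e^{C\lambda_N}$. For $u\in\{0,1\}^D$, define
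$$T_u(Y)=\mathbb E\Big[\prod_{u_j=1}Z_j\prod_{u_j=0}(1-Z_j)\ \Big|\ Y\Big].$$
The coordinates of $Z$ are independent. For large $C_1$ we therefore have
$$|\mathbb E_{\gamma_v}T_u-\mathbf 1_{u=v}|\le2^{-D-1},\qquad\|T_u\|_{L^4(\mu)}\le e^{CD\lambda_N}.$$
Also $\|1+\Sigma_w\|_{L^8(\mu)}\le C$. If $w_u\ne w'_u$, Hölder's inequality gives
$$2^{-D-1}\le\Big|\int T_u(\Sigma_w-\Sigma_{w'})\,d\mu\Big|\le e^{CD\lambda_N}\|f_w-f_{w'}\|_{L^2(\mu)}.$$
Hence the $f_w$ are $\Delta$-separated, with $\Delta=e^{-CD\lambda_N}$.

The law of $Y$ under $\pi_w$ dominates $\mu/2$. A DeepONet with error at most $\varepsilon$, evaluated at a suitable $x\in B''$, therefore gives an element of $\mathcal F_S$ within $C\varepsilon$ of $f_w$ in $L^2(\mu)$. For large $C_1$ we have $C\varepsilon\le\Delta/4$. Now (6) yields $2^D\le CS^5D\lambda_N$, so
$$\log S\ge cN^m\ge c\,\ell_\varepsilon^{m/(m+1)}/(\log\ell_\varepsilon)^\kappa.\qquad∎$$

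### 5.3 The threshold for smooth conductivities

*Proof of Corollary 3.* The second case follows from Theorems 1(b) and 2(a). For the first we use logarithmic stability [8, Proposition 3.8]: there is $\alpha'>0$ such that $\|\gamma-\gamma'\|_{L^2}\le C\ell_t^{-\alpha'}$ whenever $\gamma,\gamma'\in\Gamma^s$, $\|\tilde\Lambda_\gamma-\tilde\Lambda_{\gamma'}\|_{\mathbb H}\le t$, and $t$ is small.

From a countable dense subset of $\Gamma^s$, choose $\hat\gamma$ to minimize, up to $1$, the distance between the first $J_0$ coordinates of $y$ and of $\theta(\hat\gamma)$. Then $|\theta(\hat\gamma)-\theta(\gamma)|\le2|\xi|+2$, where $\xi\in\mathbb R^{J_0}$ is the noise in these coordinates. This is at most $\delta^{-1/2}$ outside an event of probability $CJ_0\delta$. Thus $\mathbb E\|\hat\gamma-\gamma\|_{L^2}^2\le C\ell_\delta^{-2\alpha'}$ for every prior, with no training. By (2), any $\alpha<\alpha'$ will do. ∎

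## 6 Conclusion

We have shown that a DeepONet trained on finitely many examples can match every other EIT reconstruction method in mean square, for any prior and any electrodes. Ill-posedness works in the learner's favor, because it leaves few data sets distinguishable through the noise. Improving the instrument increases that number, and in the worst case the training set and the network must grow with it.

The results have three limitations. For $d\ge3$, powers of iterated logarithms separate the upper and lower exponents. The lower bounds concern the worst prior and fine electrode arrays, so a particular prior may be much cheaper. Finally, we analyze an explicit rule and empirical minimizers, and make no claim about the convergence of gradient descent.

## 7 Appendix

### 7.1 Compression of the data and ReLU arithmetic

For a vector field $f\in L^2(\Omega';\mathbb R^d)$, let $w=w(\gamma,f)\in\mathcal V$ solve
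$$\mathfrak a_\gamma(w,v)=-\int(\gamma-1)f\cdot\nabla v\qquad(v\in\mathcal V).$$
On $\Omega'$, put $E(\gamma,f)=f+\nabla w$ and $X_\gamma f=-(\gamma-1)E(\gamma,f)$. Energy estimates give
$$\|\nabla w\|_{L^2(\Omega)}\le C\|(\gamma-1)f\|,\qquad\|E(\gamma,f)-E(\gamma',f)\|\le C\|\gamma-\gamma'\|_\infty\|f\|.\tag{9}$$
Testing the equations for $w(\gamma,f)$ and $w(\gamma',f')$ against each other gives
$$\langle X_\gamma f,f'\rangle-\langle f,X_{\gamma'}f'\rangle=-\int(\gamma-\gamma')E(\gamma,f)\cdot E(\gamma',f').\tag{10}$$
In particular, $X_\gamma$ is symmetric. Let $Tg=\nabla u_1^g|_{\Omega'}$. Then $w(\gamma,Tg)=u_\gamma^g-u_1^g$, and the weak formulations give
$$\tilde\Lambda_\gamma=T^*X_\gamma T.\tag{11}$$

**Lemma 7.** *There is an orthonormal basis of $\mathbb H$ satisfying (1). Moreover, $\|\tilde\Lambda_\gamma-\tilde\Lambda_{\gamma'}\|_{\mathbb H}\le C\|\gamma-\gamma'\|_\infty$, and $\gamma\mapsto\tilde\Lambda_\gamma$ is continuous on $\Gamma\subset L^2$. The constants do not depend on the electrodes or on $z$.*

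*Proof.* In both models $u=u_1^g$ satisfies $\int_\Omega|\nabla u|^2\le\int_{\partial\Omega}gu$. In the CEM this follows by testing with $u$ and its electrode averages. The trace and Poincaré inequalities give $\|\nabla u\|\le C\|g\|$.

Cover $\Omega'$ by finitely many small balls. On each, replace the harmonic function $u$ by its Taylor polynomial of degree $k$, which is also harmonic. This approximates $T$ within $C2^{-k}$ by an operator of rank at most $Ck^{d-1}$. The singular values of $T$ therefore satisfy $s_i\le C\exp(-ci^{1/(d-1)})$.

In a basis of right singular vectors, (11) bounds the $(i,j)$ entry of $\tilde\Lambda_\gamma$ by $Cs_is_j$. Listing the entries by increasing $\max(i,j)$ gives (1). By (10), the entries of $\tilde\Lambda_\gamma-\tilde\Lambda_{\gamma'}$ are at most $Cs_is_j\|\gamma-\gamma'\|_\infty$. By (10) and dominated convergence, each entry tends to zero as $\gamma'\to\gamma$ in $L^2$, and (1) then gives continuity. ∎

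**Lemma 8.** *Consider a computation of $k\ge2$ numbers, each of which is an input, an affine combination of earlier numbers, a product of two earlier numbers, or the positive part of one. Suppose all numbers and coefficients are bounded by $B\ge2$ on a set of inputs. For $0<\eta<1$, a ReLU network of width and depth at most $Ck^2\log(kB/\eta)$ computes all the numbers within $\eta$ on that set.*

*Proof.* A product on $[-2B,2B]^2$ is computed within $\eta'$ by a ReLU network of size $O(\log(B/\eta'))$ [26, Proposition 3]. Earlier values are carried along using $x=x_+-(-x)_+$. Each step multiplies the accumulated error by at most $3kB$ and adds at most $\eta'$. Take $\eta'=\eta(4kB)^{-k}$. ∎

### 7.2 Proof of Proposition 6(i)

Let $h_1,\dots,h_\nu$ be a basis of the real harmonic polynomials of degree at most $N$ vanishing at $0$, chosen so that the fields $f_i=\mathbf 1_{B_2}\nabla h_i$ are orthonormal. Then $\nu\asymp N^{d-1}$. Identify a symmetric matrix $A$ with the polynomial $A(x,y)=\sum A_{ij}h_i(x)h_j(y)$.

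If $d\ge3$, let $\mathbb S$ be the space of all symmetric matrices. If $d=2$, use complex coordinates and let $\mathbb S$ consist of the polynomials $\operatorname{Re}\sum_{j,k=1}^Nc_{jk}x^j\bar y^k$ with $(c_{jk})$ Hermitian. With the Frobenius norm, $\mathbb S\cong\mathbb R^D$ and $D\asymp N^m$.

Define $Q(q)$ as the orthogonal projection of $(\langle X_{1+q}f_i,f_j\rangle)_{ij}$ onto $\mathbb S$. By (9) and (10), $|Q|\le N^C$, the derivative $Q'$ is $N^C$-Lipschitz in $L^\infty$, and
$$\langle A,Q'(q)\phi\rangle=-\int\phi\sum_{i,j}A_{ij}E(1+q,f_i)\cdot E(1+q,f_j)\qquad(A\in\mathbb S).\tag{12}$$

Let $\mathcal H=H_0^{s+d}(B_1)\subset C^s$, and let $\sigma=e^{-C_2\lambda_N}$ with $C_2$ large. We will find an address $q_*$ with $\|q_*\|_{C^s}\le N^C\sigma^2$ such that
$$\sup_{\|\phi\|_{\mathcal H}\le1}\langle A,Q'(q_*)\phi\rangle\ge\sigma^3\qquad\text{for every unit }A\in\mathbb S.\tag{13}$$
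This suffices. Indeed, $Q'(q_*)$ then has a right inverse $\mathcal J:\mathbb S\to\mathcal H$ of norm at most $\sigma^{-3}$. For $|t|\le\sigma^8$, the map
$$u\mapsto u+t-Q(q_*+\mathcal Ju)+Q(q_*)$$
has Lipschitz constant at most $N^C\sigma\le1/2$ on $\{|u|\le\sigma^7\}$ and preserves that ball. Its fixed point gives an address $q$ with $Q(q)=Q(q_*)+t$ and $\|q\|_{C^s}\le e^{-\lambda_N}$.

For a polynomial, let $|\cdot|$ denote the largest modulus of its coefficients. In degree $O(N)$ and a fixed number of variables, this norm is equivalent up to $e^{CN}$ to the supremum and $L^2$ norms on any fixed ball. Fix a unit $A\in\mathbb S$, so that $e^{-CN}\le|A(\cdot,\cdot)|\le e^{CN}$, and put $\Theta_0=\sum A_{ij}\nabla h_i\cdot\nabla h_j$. Fix also a nonnegative cutoff $\chi_1\in C_c^\infty(B_1)$ of Gevrey order $3/2$, equal to $1$ on $B_{1/2}$.

**The case $d=2$.** Here $\Theta_0=2\sum jk\,c_{jk}x^{j-1}\bar x^{k-1}$, so $|\Theta_0|\ge e^{-CN}$. Taking $q_*=0$ and $\phi=-e^{-CN}\chi_1\Theta_0$ proves (13).

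**The case $d\ge3$.** Now $\Theta_0$ may vanish, since $Q'(0)$ has rank only $O(N^d)$. We linearize at a weak oscillating background instead.

*Step 1: the first variation.* Let $\mathcal O=N^{-4}\{1,\dots,N+2\}^d$, and put $\xi=\omega/|\omega|^2$ for $\omega\in\pm\mathcal O$. Then $|\xi|\le N^4$. Since $|\xi-\xi'|=|\omega-\omega'|/(|\omega||\omega'|)$, these frequencies are $cN^2$-separated from each other, and also from $0$.

Take $\chi_2\in C_c^\infty(B_2)$ equal to $1$ on $B_{3/2}$. Define the real functions
$$q_0=\chi_2\sum_{\omega\in\pm\mathcal O}e^{\mathrm i\xi\cdot x},\qquad q_*=\sigma^2q_0.$$
By (9), $E(1+q_*,f_i)=f_i+\sigma^2\nabla v_i+O(N^C\sigma^4)$ in $L^2$, where $\Delta v_i=-\operatorname{div}(q_0\nabla h_i)$ and $\|\nabla v_i\|\le N^C$. Direct differentiation shows that, on $B_{3/2}$, the function $v_i$ differs by a harmonic function from the finite sum
$$\frac12\sum_{\omega\in\pm\mathcal O}e^{\mathrm i\xi\cdot x}\sum_{k\ge1}(2\mathrm i\,\omega\cdot\nabla)^kh_i.$$

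Introduce the following polynomials in $(x,\omega)$:
$$U_k=(\omega\cdot\nabla_x)^{k+1}(\omega\cdot\nabla_y)A\big|_{y=x},\qquad V_k=(\omega\cdot\nabla_x)^k(\nabla_x\cdot\nabla_y)A\big|_{y=x},$$
$$\Psi=-U_0+\sum_{k\ge1}(2\mathrm i)^k\big(\tfrac12|\omega|^2V_k-U_k\big).$$
On $B_{3/2}$ we then have
$$\Theta_1:=\sum_{i,j}A_{ij}\nabla v_i\cdot\nabla h_j=\sum_{\omega\in\pm\mathcal O}|\xi|^2e^{\mathrm i\xi\cdot x}\Psi(x,\omega)+\Theta_2.\tag{14}$$
Here $|\Psi|\le N^{CN}$. The remainder $\Theta_2$ comes from the harmonic parts. It extends holomorphically to a fixed complex neighborhood of $\overline{B_1}$, where it is bounded by $N^{CN}$.

*Step 2: $\Psi$ controls $A$.* The $k$-th term of $\Psi$ is its homogeneous part of degree $k+2$ in $\omega$. Since $A$ is harmonic in $x$, we have $\Delta_\omega V_k=0$ and $\Delta_\omega U_k=2(k+1)V_k$. Hence
$$\Delta_\omega\big(\tfrac12|\omega|^2V_k-U_k\big)=(d-2)V_k.$$
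As $d\ge3$, it follows that $|U_k|\le N^C|\Psi|$ for all $k\ge0$.

Put $\Xi(x,y)=A(x,x)+A(y,y)-2A(x,y)$. Taylor's formula gives
$$\Xi(x,x+\omega)=\int_0^1\!\!\int_0^1\sum_{k\ge0}\frac{(t-t')^k}{k!}\,U_k(x+t'\omega,\omega)\,dt\,dt'.$$
Since $A(0,\cdot)=0$, we also have $2A(x,y)=\Xi(x,0)+\Xi(0,y)-\Xi(x,y)$. Therefore $|\Psi|\ge e^{-CN}$.

The degree of $\Psi$ in $\omega$ is at most $N+1$. Lagrange interpolation on $\mathcal O$ thus gives a point $\omega_0\in\mathcal O$, with frequency $\xi_0$, such that $\|\Psi(\cdot,\omega_0)\|_{L^2(B_{1/2})}\ge N^{-CN}$.

*Step 3: isolating one frequency.* Take $\phi=N^{-CN}\chi_1e^{-\mathrm i\xi_0\cdot x}\,\overline{\Psi(x,\omega_0)}$, with $C$ so large that $\|\phi\|_{\mathcal H}\le1$. If $f$ is holomorphic and bounded on a fixed complex neighborhood of $\overline{B_1}$, the Gevrey bounds and repeated integration by parts give
$$\Big|\int\chi_1f\,e^{\mathrm i\zeta\cdot x}dx\Big|\le C\sup|f|\,e^{-c|\zeta|^{2/3}}\qquad(\zeta\in\mathbb R^d).$$
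When paired with $\phi$, the polynomial $\Theta_0$ and all terms of (14) except that of $\omega_0$ therefore contribute $O(e^{-cN^{4/3}})$. The term of $\omega_0$ contributes at least $N^{-CN}$. So $|\int\phi\,\Theta_1|\ge2\sigma$ for a suitable $C_2$ independent of $A$.

By (12), extended linearly to complex $\phi$,
$$|\langle A,Q'(q_*)\phi\rangle|=\Big|\int\phi\,(\Theta_0+2\sigma^2\Theta_1)\Big|+O(N^C\sigma^4)\ge3\sigma^3$$
for large $N$. One of $\pm\operatorname{Re}\phi$, $\pm\operatorname{Im}\phi$ proves (13). ∎

### 7.3 Proof of Proposition 6(ii) and (iii)

Let $H$ be a harmonic polynomial, and let $M_H$ be the supremum of $|\nabla H|$ on the convex hull of $\Omega$. We claim that some $g\in\mathcal C$ satisfies
$$\|g\|\le CM_H,\qquad\|Tg-\nabla H\|_{L^2(\Omega')}\le Ch^{1/2}M_H.\tag{15}$$

In the continuum model, take the normal derivative $g=\partial_{\mathbf n}H$. In the CEM, take $I_l=\int_{\tilde E_l}\partial_{\mathbf n}H$. Let $\bar H_l$ be the average of $H$ on $E_l$, and put $U_l=\bar H_l+zI_l/|E_l|$. Then
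$$\mathfrak a_1\big((H,U)-u_1^g,(v,V)\big)=\int_{\partial\Omega}(\partial_{\mathbf n}H-g)v+\frac1z\sum_l\int_{E_l}(H-\bar H_l)(v-V_l).$$
The function $\partial_{\mathbf n}H-g$ has mean zero on each $\tilde E_l$. The Poincaré inequality for the $H^{1/2}$ seminorm on these sets bounds the first term by $Ch^{1/2}M_H\|\nabla v\|$. The second is at most $Chz^{-1/2}M_H$ times the energy norm of $(v,V)$. Since $z\ge h$, this proves (15).

For (ii), apply (15) to each $h_i$ to obtain currents $g_i$. Let $\Pi$ send an operator $\Lambda$ to the projection of $(\langle\Lambda g_i,g_j\rangle)_{ij}$ onto $\mathbb S$. The two bounds follow from (9) and (11).

For (iii) we use the harmonic Bernstein–Walsh theorem [5]. Let $\mathcal K\subset\mathbb R^d$ be compact with connected complement, and let $\mathcal U\supset\mathcal K$ be open. Then there is $\varsigma<1$ such that every harmonic function on $\mathcal U$ can be approximated on $\mathcal K$ within $O(\varsigma^k)$ by harmonic polynomials of degree at most $k$. By uniform boundedness, the implied constant is at most $C$ times the supremum of the function on $\mathcal U$.

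Let $\mathcal K$ and $\mathcal U$ be the closed $1$-neighborhood and the open $2$-neighborhood of $B_2\cup B'$. The function $w_i=w(1+q,f_i)$ is harmonic in $\Omega\setminus\overline{B_2}$. Apply the theorem to the function equal to $h_i$ near $B_2$ and to $-w_i$ near $B'$, normalizing $w_i$ to vanish at the center of $B'$. Take $k=\lceil C\ell_\eta\rceil$. The approximating polynomial has $M_H\le\eta^{-C}$. If $C_0$ is large, (15) provides a current $g$ with $\|g\|\le\eta^{-C}$ such that $Tg$ is within $\eta^2$, in $L^2(B_2\cup B')$, of
$$\tilde f_i=f_i-\mathbf 1_{B'}\nabla w_i.$$

The defining equation shows that $w(1+q+\psi,\tilde f_i)=w_i$ for every label $\psi$. By (9), the field $E(1+q+\psi,Tg)$ is thus within $C\eta^2$ of $E(1+q,f_i)$ on $B_2$, and within $C\eta^2$ of $0$ on $B'$. Construct $g'$ in the same way from $q'$ and $f_j$. Equations (10) and (11) give
$$\big\langle(\tilde\Lambda_{1+q+\psi}-\tilde\Lambda_{1+q'+\psi'})g,g'\big\rangle=\big\langle(X_{1+q}-X_{1+q'})f_i,f_j\big\rangle+O(\eta^2).$$
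Taking the Frobenius norm over $i,j\le\nu$ and using $C\nu\eta\le1$ proves (iii). ∎
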